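# Recovering the optimal direction from biased positive-unlabeled data via a sign change

Claude

*Autonomous unpublished manuscript*

**Abstract**

In positive-unlabeled (PU) learning, a binary classifier must be trained without labeled negative examples. Teisseyre et al. (2025) showed that, for elliptical features and a labeling mechanism that depends only on the posterior, a linear model fitted to the observed labels has a coefficient vector proportional to the optimal one. Their proof combines Jensen's inequality with a cited result on conditional means of elliptical distributions. We give a proof that works directly from the density and has a single computation, the expansion of a square. Symmetry arguments for such results are known for rotation-invariant features. Ours needs no reduction to that case and no group of transformations. It also uses neither convexity of the loss nor moments of the features.

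## 1 INTRODUCTION

PU learning (Bekker and Davis, 2020) deals with training sets in which some positive examples carry a label and all other examples carry none. Wildlife records are an example: a reported sighting shows that a species is present at a site, whereas a site without a report may or may not host it. Such labels are often biased, because some positive examples are more likely to be reported than others.

A simple strategy is to ignore the problem and fit a classifier that separates labeled from unlabeled examples. The main theorem of Teisseyre et al. (2025, Theorem 3.2) gives conditions under which this finds the optimal coefficient vector up to a scalar. Two kinds of proof are available for results of this type, and both take a detour. One averages the score conditionally on the true index, which requires a separate result on conditional means (Li and Duan, 1989). The other uses the orthogonal maps that fix the true coefficient vector (Vijaykumar and Lazar Reich, 2022). For elliptical features, it requires moving the problem to standardized coordinates and back.

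This paper avoids both detours. For each direction orthogonal to the true coefficient vector, the density of the data is an even function of a suitable coordinate along that direction. A unique risk minimizer must therefore give that coordinate weight zero. Appendix A contains the complete proof, which relies on no earlier result about PU learning or elliptical distributions.

## 2 PRELIMINARIES

An example consists of features $X\in\mathbb{R}^d$, a hidden class $Y\in\{0,1\}$ and an indicator $S\in\{0,1\}$ of being labeled. Only positive examples can be labeled. With the propensity score $e(x)=P(S{=}1|x,Y{=}1)$, this gives

$$P(S{=}1|x)=e(x)\,P(Y{=}1|x). \tag{1}$$

A *non-traditional classifier* (NTC) is trained to predict $S$ in place of $Y$ (Elkan and Noto, 2008). For a loss $L$, the linear NTC has the score $\alpha_{PU}+x^T\beta_{PU}$, where

$$(\alpha_{PU},\beta_{PU})=\arg\min_{\alpha\in\mathbb{R},\ \beta\in\mathbb{R}^d}\ \mathbb{E}\,L(\alpha+X^T\beta,S). \tag{2}$$

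In other words, its score minimizes the risk among all affine functions on $\mathbb{R}^d$. All functions are assumed to be measurable.

The distribution of $X$ is *elliptical* if it has a density

$$p_X(x)=C\cdot r\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big) \tag{3}$$

for some constant $C$, function $r$, vector $\mu$ and symmetric positive definite matrix $\Sigma$. This is the definition of Teisseyre et al. (2025), whose $\Sigma$ is semi-definite and invertible. Appendix B also covers singular $\Sigma$ and distributions without a density.

## 3 DIRECTION RECOVERY BY NON-TRADITIONAL CLASSIFIERS

We first recall the assumption on the labeling mechanism, then state the theorem, and finally describe the geometry behind our proof.

### 3.1 The Labeling Assumption

**Assumption 3.1** (Function of Posterior (FOP); Teisseyre et al., 2025)**.** There is a function $g:\mathbb{R}\to[0,1]$ such that $e(x)=g(P(Y{=}1|x))$.

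The function $g$ need not be monotone or continuous. A constant $g$ corresponds to labels that are selected completely at random.

### 3.2 Recovery of the Optimal Direction

The following is the theorem of Teisseyre et al. (2025), with their numbering of the assumptions. We prove it in Appendix A.

**Theorem 3.2.** *Suppose that:*

*(1) $P(Y{=}1|x)=f(\alpha^*+x^T\beta^*)$ for an increasing function $f:\mathbb{R}\to[0,1]$.*

*(2) The labeling mechanism satisfies FOP.*

*(3) $L$ is convex in its first argument.*

*(4) Exactly one pair $(\alpha_{PU},\beta_{PU})$ attains the minimum in Equation 2.*

*(5) $X$ has an elliptical distribution.*

*Then $\beta_{PU}=\gamma\beta^*$ for some $\gamma\in\mathbb{R}$.*

Assumptions (1) and (2) serve only to make $P(S{=}1|x)$ a function of $x^T\beta^*$. Our proof uses neither assumption (3) nor the monotonicity of $f$. It needs no separate treatment of $\beta^*=0$ or $d=1$. As in the original statement, $\gamma$ is not asserted to be positive.

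### 3.3 The Sign Change

Take a direction $v$ orthogonal to $\beta^*$. On each line parallel to $v$, the label probability is constant and the feature density is symmetric about a midpoint. These midpoints form a hyperplane, by the classical fact that parallel chords of an ellipsoid are bisected by a common hyperplane. Reversing every line about its midpoint is therefore an affine map, and it leaves the distribution of the data unchanged. If the best score increased along $v$, its mirror image would decrease along $v$ and be equally good.

## 4 RELATED WORK

Earlier proofs of proportionality can be divided into two groups. The first rests on the linearity of $\mathbb{E}[X|X^T\beta^*]$. Ruud (1983) used this condition for discrete choice models, and Li and Duan (1989) for general convex losses. Elliptical distributions with a finite mean satisfy it (Cambanis et al., 1981), and the approach remains in use (Saidi and Kuchibhotla, 2026). Platek and Mielniczuk (2023) applied it to PU learning with the logistic loss and remarked that the propensity score may be any function of the posterior. The proof of Teisseyre et al. (2025) belongs to this group.

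The second group, which includes this paper, rests on the standard principle that a unique minimizer inherits the symmetries of its objective. The closest proof we know is that of Vijaykumar and Lazar Reich (2022, Proposition 2). They consider rotation-invariant features, a convex loss and a norm-constrained score without intercept. They argue that the minimizer is fixed by every orthogonal map that fixes $\beta^*$. As we recall, Li and Duan (1989) also observe that elliptical symmetry and uniqueness can replace convexity. We have not been able to compare our proof with their treatment of that point, and we claim no novelty for dropping assumption (3).

Sign changes are also familiar in this area. They give the usual proof that spherical distributions have linear conditional means (see, e.g., Alcorta, 2026, proof of Theorem 1). Kurnaz (2026) uses the symmetry of the component orthogonal to the index to analyze weighted estimators. Our contribution is a shorter route from this symmetry to Theorem 3.2: we change one sign at a time, in the original feature space, and read off one orthogonality relation from each change.

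## 5 COMPARISON OF THE PROOFS

We consider three questions:

**Q1** What is saved relative to the proof of Teisseyre et al. (2025)?

**Q2** What is saved relative to the rotation argument?

**Q3** Is anything lost?

**Answer to Q1.** The original proof represents $S$ through an auxiliary uniform variable, conditions on that variable and the index, and applies the conditional Jensen inequality. It then cites the linearity of conditional means, which is the only step where ellipticity enters. Our proof has none of these steps. It applies directly to the risk the sign change that one would otherwise use to prove the cited result.

**Answer to Q2.** The rotation argument does not cover Theorem 3.2 as it stands. To obtain the theorem from it, one has to:

1. factor $\Sigma=BB^T$ and check that $W=B^{-1}(X-\mu)$ is rotation invariant;
2. rewrite the true index and the score using $(\alpha,\beta)\mapsto(\alpha+\mu^T\beta,B^T\beta)$, and transfer uniqueness to the new parameters;
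3. show that the orthogonal maps fixing $B^T\beta^*$ preserve the risk, and hence the minimizer;
4. determine the vectors fixed by all these maps;
5. return to the original parameters.

Our proof omits steps 1, 2 and 5. In step 3 it needs only $(-t)^2=t^2$, and step 4 becomes $((\beta^*)^\perp)^\perp=\mathrm{span}(\beta^*)$. This saving is smaller than the one in Q1, because the two proofs share their underlying principle: in standardized coordinates, our map is an ordinary reflection.

**Answer to Q3.** Nothing in Theorem 3.2 is lost. Outside its assumptions, the two kinds of proof complement each other. Averaging also applies to non-elliptical features with a linear conditional mean, and it yields a proportional minimizer when there are several minimizers. The sign change also applies to non-convex losses and to features without a mean.

## 6 CONCLUSION

We gave a short, self-contained proof that a linear NTC recovers the optimal coefficient vector up to a scalar under the FOP assumption. Each of the essential assumptions is used once. The model for the labels makes their probability constant along directions orthogonal to $\beta^*$, ellipticity makes the density even along those directions, and uniqueness forces the score to be constant along them.

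## A Proof of Theorem 3.2

*Proof.* It suffices to show that every $v\neq0$ orthogonal to $\beta^*$ is also orthogonal to $\beta_{PU}$. Fix such a $v$. Since $v^T\Sigma^{-1}v>0$, each $x\in\mathbb{R}^d$ can be written uniquely as

$$x=\mu+w+tv,\qquad t\in\mathbb{R},\quad v^T\Sigma^{-1}w=0.$$

Let $T(x)=\mu+w-tv$. This map is affine and is its own inverse, so it preserves volume. It also preserves

$$(x-\mu)^T\Sigma^{-1}(x-\mu)=w^T\Sigma^{-1}w+t^2\,v^T\Sigma^{-1}v\qquad\text{and}\qquad x^T\beta^*=(\mu+w)^T\beta^*.$$

The first quantity determines $p_X(x)$, by assumption (5). The second determines $P(S{=}1|x)$, by Equation 1 and assumptions (1) and (2). Hence $(T(X),S)$ has the same distribution as $(X,S)$.

Consequently, the affine score $\alpha_{PU}+T(x)^T\beta_{PU}$ has the same risk as the minimizer $\alpha_{PU}+x^T\beta_{PU}$. By assumption (4), they are the same function. Their difference is $2t\,v^T\beta_{PU}$, so $v^T\beta_{PU}=0$. □

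## B Elliptical distributions without a density

This appendix is not needed for Theorem 3.2 as stated. A wider definition calls $X$ elliptical if it is distributed as $\mu+BW$, where $B$ is a $d\times k$ matrix and the distribution of $W\in\mathbb{R}^k$ is invariant under orthogonal maps. We show that the theorem also holds under this definition. Put $\Sigma=BB^T$.

If $\Sigma$ is singular, choose $b\neq0$ with $B^Tb=0$. The pair $(\alpha_{PU}-\mu^Tb,\ \beta_{PU}+b)$ then gives almost surely the same score as the minimizer, contrary to assumption (4).

Thus $\Sigma$ is positive definite, and we can take $v$ and $T$ as in Appendix A. The vector $u=B^T\Sigma^{-1}v$ satisfies $Bu=v$ and $u^Tu=v^T\Sigma^{-1}v$. At $x=\mu+BW$ we have $t=u^TW/u^Tu$, and therefore

$$T(\mu+BW)=\mu+B\Big(I-\frac{2uu^T}{u^Tu}\Big)W.$$

The matrix in parentheses is orthogonal, so $T(X)$ is distributed as $X$. Since $T$ also preserves $P(S{=}1|x)$, the pair $(T(X),S)$ is distributed as $(X,S)$. The last paragraph of Appendix A now applies unchanged. □
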